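# Inverse Reinforcement Learning with the Wrong Discount Factor: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Inverse Reinforcement Learning (IRL) when the learner and the expert are compared through their long-run behavior, but the policy is computed by a discounted planner. This mismatch is common in practice. Existing convergence analyses avoid it, either by discounting the data or by using the average-reward criterion. We determine when it is harmless. Let $\beta$ be the contraction coefficient of the dynamics and $\gamma$ the planner's discount factor. Suppose that each reward update captures a fraction $\lambda$ of the KL divergence between expert and learner. The critical fraction is

$$\lambda_c=\frac{\beta(1-\gamma)}{1-\gamma\beta}.$$

Above $\lambda_c$, IRL converges globally on general state and action spaces, at a linear rate from state-action data and at rate $\mathcal O(1/K)$ from states alone. Below $\lambda_c$, it can move away from the expert for every choice of step sizes, on a three-state problem. With exact density ratios, one convergence bound holds for all $\gamma\in[0,1]$. We also characterize the reward updates that tolerate discounting in every environment: they must rank states as the density ratio does. The usual maximum entropy gradient is not among them.

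## 1 Introduction

In Reinforcement Learning (RL), an agent optimizes a given reward in a Markov Decision Process (MDP). Inverse Reinforcement Learning (IRL) starts from an expert's behavior and looks for a reward that reproduces it. Maximum entropy methods [31] and adversarial methods [12, 14] alternate between two steps. The first finds a function, the *discriminator*, that is larger on the expert's behavior than on the learner's. The second uses this function as a reward, or a reward increment, to update the policy.

Each step involves a weighting of time. Convergence analyses for discounted problems [1, 13, 29, 30] use the same weighting in both. Implementations usually do not. As Jarboui and Perchet [15] observe, the discriminator is trained on uniformly sampled transitions while the policy is trained by discounted RL. A related inconsistency in forward RL can lead to the worst possible policy [19].

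Wu, Ke and Wu [27] remove the discount factor altogether. They match stationary distributions using an average-reward critic, and reach a stationary point in $\mathcal O(\varepsilon^{-2})$ steps under a span contraction assumption. Their work raises a basic question. *When the data describe long-run behavior, does the planner need the average-reward criterion?*

Other work on the discount factor in IRL concerns identifiability [2], sensitivity of the inferred reward [23], or the statistical benefit of a short horizon [28]. Recent fast statistical rates [22] are for a matched formulation. To our knowledge, none of these results decides whether the mismatched iteration converges. We answer this question and locate the exact boundary.

### 1.1 Main contributions

**A sharp threshold.** We prove global convergence whenever the discriminator captures more than a fraction $\lambda_c$ of the divergence. This holds with a full planner (Theorem 3.3) and with one policy mirror descent step per iteration (Theorem 4.1). For every smaller fraction, both methods can diverge, even when the reward class and the discount factor are correctly specified (Theorem 5.1). For episodes with geometric lengths of mean $T$ and a planning horizon $H\le T$, the threshold is $1-H/T$.

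**IRL with an arbitrary discount factor.** With exact density ratios, a myopic planner satisfies the same bound as an average-reward planner (Corollary 3.4). In linear MDPs, linear discriminators suffice (Corollary 3.5). In finite MDPs, under an identifiability condition, one run recovers a state reward for all possible expert discount factors simultaneously (Theorem 3.6).

**When the average-reward criterion is necessary.** In finite MDPs, every continuous update that favors the expert works at $\gamma=1$. For any fixed $\gamma<1$, it works in all such MDPs if and only if it is a nondecreasing function of the density ratio (Theorem 5.2).

## 2 Background and problem setting

### 2.1 Average reward and discounted Markov decision processes

Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces and let $\mathsf P$ be a transition kernel. We write $\mathsf PV(s,a)=\int V(s')\mathsf P(ds'|s,a)$. For a state-action distribution $\nu$, the next-state distribution is $\nu\mathsf P$. A policy $\pi$ induces a state kernel $\mathsf P_\pi$, a stationary distribution $\kappa^\pi$, and the distribution $d^\pi=\kappa^\pi\otimes\pi$. The span seminorm is $\|v\|_{sp}=\sup v-\inf v$.

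**Assumption 2.1.** The numbers $\beta,\gamma\in[0,1]$ satisfy

$$\sup_{s,a,s',a'}\mathrm{TV}\big(\mathsf P(\cdot|s,a),\mathsf P(\cdot|s',a')\big)\le\beta,\qquad h:=1-\gamma\beta>0 .$$

The supremum is the Dobrushin coefficient, from which [27] derives span contraction. If $\beta<1$, each policy has a unique stationary distribution. If $\beta=1$, we assume only that the policies under discussion have one, and fix any choice. Throughout,

$$\lambda_c:=\frac{\beta(1-\gamma)}{h},\qquad\text{so that}\qquad h(1-\lambda_c)=1-\beta. \tag{1}$$

Given a bounded reward $r$ and a reference policy $\pi$, the *soft-optimal policy* $\pi'=\mathrm{Soft}_\gamma(r;\pi)$ is defined by

$$\log\frac{d\pi'}{d\pi}=r+\gamma\mathsf PV-V-\rho,\qquad V(s)+\rho=\log\mathbb E_{a\sim\pi(\cdot|s)}e^{r(s,a)+\gamma\mathsf PV(s,a)}. \tag{2}$$

The Bellman operator in (2) is a $\gamma\beta$-contraction in span. Hence a bounded solution $V$ exists and is unique up to a constant. Equation (2) is discounted entropy-regularized planning when $\gamma<1$, and average-reward planning when $\gamma=1$. Adding two instances of its first equation gives

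$$\mathrm{Soft}_\gamma(r+r';\pi)=\mathrm{Soft}_\gamma\big(r';\mathrm{Soft}_\gamma(r;\pi)\big). \tag{3}$$

For continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(\nu\|\mu)=\mathbb E_\mu f(d\nu/d\mu)$. We set it to $+\infty$ unless $\nu\ll\mu$. We use two known facts. First, any kernel $\mathsf K$ with Dobrushin coefficient at most $\beta$ satisfies the strong data processing inequality [3, 7, 21]

$$D_f(\nu\mathsf K\|\mu\mathsf K)\le\beta D_f(\nu\|\mu). \tag{4}$$

Second, with $g$ ranging over bounded functions and $\nu$ over distributions, the variational formulas for relative entropy [8] are

$$\log\mathbb E_\mu e^g=\sup_\nu\{\mathbb E_\nu g-\mathrm{KL}(\nu\|\mu)\},\qquad \mathrm{KL}(\nu\|\mu)=\sup_g\{\mathbb E_\nu g-\log\mathbb E_\mu e^g\}. \tag{5}$$

### 2.2 Inverse Reinforcement Learning

The expert is a stationary policy $\pi^E$ with stationary distributions $\kappa^E$ and $d^E$. It need not be optimal for any particular criterion. We treat two observation models together.

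- **(SA)** State-action pairs are observed. Set $\mu^\pi=d^\pi$, $\bar g=g$ and $\bar\nu=\nu$.
- **(S)** Only states are observed, without actions or temporal order. Set $\mu^\pi=\kappa^\pi$, $\bar g=\mathsf Pg$ and $\bar\nu=\nu\mathsf P$. Thus a state reward is paid on arrival.

Here $g$ is a function of the observation and $\nu$ is a state-action distribution. In both models, $\mathbb E_\nu\bar g=\mathbb E_{\bar\nu}g$. We measure error by

$$\Phi(\pi)=\mathbb E_{s\sim\kappa^E}\mathrm{KL}\big(\pi^E(\cdot|s)\|\pi(\cdot|s)\big),\qquad D(\pi)=\mathrm{KL}(\mu^E\|\mu^\pi).$$

A subscript $k$ refers to the iterate $\pi_k$. We assume $\Phi_0<\infty$. For finite $\mathcal A$ and uniform $\pi_0$, we have $\Phi_0\le\log|\mathcal A|$.

The *score* of a bounded discriminator $g$ is

$$J(g;\pi)=\mathbb E_{\mu^E}g-\log\mathbb E_{\mu^\pi}e^g .$$

By (5), the supremum of the score is $D(\pi)$. It is attained by the log density ratio when that function is bounded.

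**Assumption 2.2.** For some $\lambda\in(0,1]$ and $\delta\ge0$, every iteration has $D_k<\infty$ and uses a bounded $g_k$ with

$$J(g_k;\pi_k)\ge\lambda D_k-\delta .$$

The parameter $\lambda$ measures the expressiveness of the discriminator. The parameter $\delta$ allows for sampling and optimization error.

**Remark** (episodic training). Let an arbitrary environment reset to a fixed distribution with probability $1/T$ at each step, where $T>1$. We may then take $\beta=1-1/T$, and $d^\pi$ is the law of a transition drawn uniformly from a long record of episodes. Consider a planner that ignores resets and uses discount $1-1/H$, with $1\le H\le T$. It is an instance of (2) with $\gamma\beta=1-1/H$, because resets contribute only a constant. Equation (1) becomes

$$\lambda_c=1-H/T .$$

For discount $0.99$ and mean episode length $1000$, the threshold is $0.9$. The matched setting of earlier discounted analyses is $H=T$.

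## 3 Reward boosting with a discounted planner

We first analyze a method that adds each discriminator to the reward.

> **Algorithm 1: Reward boosting**
>
> **Input:** policy $\pi_0$, discount factor $\gamma$, step size $\alpha$. Set $r_0=0$.
>
> For $k=0,1,\dots$
> 1. **Discriminator step:** choose $g_k$ by comparing $\mu^E$ with $\mu_k$.
> 2. **Reward step:** $r_{k+1}=r_k+\alpha g_k$.
> 3. **Planning step:** $\pi_{k+1}=\mathrm{Soft}_\gamma(\bar r_{k+1};\pi_0)$.

The form of this update is not new. It descends from iterative scaling [6], and by (3) it is closely related to the method of Arenz and Neumann [1] for matched discounting. Assumption 2.2 plays the role of a weak learning condition in boosting [4, 11].

The difficulty is that the planner does not optimize the stationary mean of $g_k$. We handle this by restarting the learner from the expert's states. Such restarts are used algorithmically in [24]. Here they occur only in the analysis.

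**Lemma 3.1** (Performance difference and contraction). *For every policy $\pi'$ there is a unique distribution $\nu$ satisfying*

$$\nu=\big((1-\gamma)\kappa^E+\gamma\,\nu\mathsf P\big)\otimes\pi'. \tag{6}$$

*For bounded $g,V$, a constant $\rho$, and $A=\bar g+\gamma\mathsf PV-V-\rho$,*

$$\mathbb E_{d^E}A-\mathbb E_\nu A=\mathbb E_{\mu^E}g-\mathbb E_{\bar\nu}g. \tag{7}$$

*The following bounds hold whenever the divergence between $\mu^E$ and $\mu^\pi$ is finite.*

*a) If $\pi'=\pi$, then $D_f(\bar\nu\|\mu^\pi)\le\lambda_cD_f(\mu^E\|\mu^\pi)$.*

*b) If $\log(d\pi'/d\pi)$ is bounded and $C=\mathbb E_\nu\log(d\pi'/d\pi)$, then $\mathrm{KL}(\bar\nu\|\mu^\pi)\le\lambda_cD(\pi)+C/h$.*

The proof is in Appendix A.1. Identity (7) is a form of the performance difference lemma [17]. Part a) says that a learner started at the expert's states drifts toward its own stationary law, retaining at most a fraction $\lambda_c$ of the divergence. A discriminator that captures a larger fraction must therefore prefer the expert to this learner.

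We combine this observation with the potential $\Phi$, which is standard in policy mirror descent [10, 18].

**Lemma 3.2** (Progress). *Let $D(\pi)<\infty$, let $0<\alpha\le h$, and set $\pi'=\mathrm{Soft}_\gamma(\alpha\bar g;\pi)$. Then*

$$\Phi(\pi)-\Phi(\pi')\ge\alpha\big[J(g;\pi)-\lambda_cD(\pi)+\mathrm{KL}(\bar\nu\|q)\big], \tag{8}$$

*where $\nu$ solves (6) and $q\propto e^g\mu^\pi$. In model (SA), the term $\lambda_cD(\pi)$ may be replaced by $(1-\gamma)\mathrm{KL}(\kappa^E\|\kappa^\pi)/h$.*

**Theorem 3.3** (Convergence above the threshold). *Suppose Assumptions 2.1 and 2.2 hold with $\lambda>\lambda_c$. In either model, Algorithm 1 with $0<\alpha\le h$ satisfies*

$$\frac1K\sum_{k=0}^{K-1}D_k\le\frac1{\lambda-\lambda_c}\Big(\frac{\Phi_0}{\alpha K}+\delta\Big). \tag{9}$$

*In model (SA), the last iterate also satisfies*

$$\Phi_K\le\big(1-\alpha(\lambda-\lambda_c)\big)^K\Phi_0+\frac{\delta}{\lambda-\lambda_c}. \tag{10}$$

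**Corollary 3.4.** *Suppose Assumptions 2.1 and 2.2 hold with $\lambda=1$, and take $\alpha=h$.*

*a) If $\beta<1$, then in either model*

$$\frac1K\sum_{k=0}^{K-1}D_k\le\frac{\Phi_0}{(1-\beta)K}+\frac{1-\gamma\beta}{1-\beta}\,\delta .$$

*b) In model (SA), even if $\beta=1$, we have $\Phi_K\le(\gamma\beta)^K\Phi_0+\delta$.*

*c) In model (S), even if $\beta=1$,*

$$\frac1K\sum_{k=1}^{K}\mathrm{TV}(\kappa^E,\kappa^E\mathsf P_{\pi_k})^2\le\frac{4\Phi_0}{hK}+8\delta .$$

These three results are proved in Appendix A.2.

**Remark.** The first term in a) does not involve $\gamma$. A shorter horizon gives less progress per unit step, but permits a larger step, and the two effects cancel by (1). What the average-reward criterion improves is the tolerance to discriminator error. Parts b) and c) need no ergodicity. None of the bounds involves a distribution mismatch coefficient or a lower bound on stationary probabilities.

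### 3.1 Linear rewards and reward recovery

In linear MDPs [16], a finite-dimensional discriminator suffices for every discount factor.

**Corollary 3.5.** *Consider model (SA) with $0<\beta<1$ and features satisfying $\|\varphi\|_2\le1$. Suppose that for every bounded $V$, the function $\mathsf PV$ is linear in $\varphi$ up to a constant. Let $g_k$ maximize the score over linear functions of $\varphi$ to within $\delta$. For every $\gamma\in[0,1]$, Algorithm 1 with $\alpha=h$ satisfies*

$$\frac1K\sum_{k=0}^{K-1}\big\|\mathbb E_{d^E}\varphi-\mathbb E_{d_k}\varphi\big\|_2^2\le\frac{2}{1-\beta}\Big(\frac{\Phi_0}K+h\delta\Big).$$

*Moreover, each $\pi_k$ is average-reward soft-optimal for a linear reward.*

The feature gap is the gradient of the dual objective of [27], with entropy taken relative to $\pi_0$. In linear MDPs, that average-reward problem can therefore be solved with a planner of any horizon.

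**Theorem 3.6** (Reward recovery). *Consider model (S) in a finite communicating MDP under Assumption 2.1, with strictly positive $\pi_0$ and $\pi^E$. Run Algorithm 1 with $\alpha=h$ and $g_k=\log(\kappa^E/\kappa_k)$. Let $V_k$ be the function in (2) for the reward $\bar r_k$ and reference $\pi_0$.*

*a) The policies converge to the unique minimizer of $\mathbb E_{\kappa^E}\mathrm{KL}(\pi\|\pi_0)$ subject to $\kappa^E\mathsf P_\pi=\kappa^E$. In particular, the limit does not depend on $\gamma$.*

*b) Suppose the expert satisfies (2) with reference $\pi_0$, reward $\mathsf Pr^*$ and some discount factor $\gamma^*\in[0,1]$. Then $\pi_k\to\pi^E$. If, in addition, only constant functions $W$ make $\mathsf PW(s,a)$ independent of $a$ at every state, then*

$$\big\|r_k+(\gamma-\gamma^*)V_k-r^*\big\|_{sp}\to0 .$$

Both proofs are in Appendix A.3.

**Remark.** These data cannot identify $\gamma^*$. The algorithm does not need it: one run returns a line of rewards whose point indexed by $\gamma^*$ is the true reward.

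## 4 Policy Mirror Descent with a discounted critic

Adversarial methods take one policy step per discriminator and often use divergences other than KL. The same threshold governs them. Define

$$J_f(g;\pi)=\mathbb E_{\mu^E}g-\sup_\xi\{\mathbb E_\xi g-D_f(\xi\|\mu^\pi)\},$$

where $\xi$ ranges over distributions. For KL, this is $J$. In general it is at least the $f$-GAN objective [20]. It equals $D_f(\mu^E\|\mu^\pi)$ when $g=f'(w)$, where $w=d\mu^E/d\mu^\pi$.

The exact critic is $Q_k=\bar g_k+\gamma\mathsf PV$, where $V+\rho=\mathbb E_{a\sim\pi_k}Q_k$. It is unique up to a constant and satisfies $\|Q_k\|_{sp}\le\|g_k\|_{sp}/h$.

> **Algorithm 2: Adversarial Policy Mirror Descent**
>
> **Input:** policy $\pi_0$, discount factor $\gamma$, step size $\eta$.
>
> For $k=0,1,\dots$
> 1. **Discriminator step:** choose $g_k$ by comparing $\mu^E$ with $\mu_k$.
> 2. **Critic step:** compute a bounded estimate $\mathcal Q_k$ of $Q_k$.
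> 3. **Actor step:** $\pi_{k+1}(da|s)\propto e^{\eta\mathcal Q_k(s,a)}\pi_k(da|s)$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, and Assumption 2.2 holds for $J_f$ and $D_f$ with $\lambda>\lambda_c$.*

*a) Let $\mathbb E_k$ condition on the history up to and including $g_k$. If $\|\mathbb E_k\mathcal Q_k-Q_k\|_{sp}\le\varsigma$ and $\mathbb E_k\|\mathcal Q_k\|_{sp}^2\le M^2$, then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,D_f(\mu^E\|\mu_k)\le\frac1{\lambda-\lambda_c}\Big(\frac{\Phi_0}{\eta K}+\frac{\eta M^2}8+\delta+\varsigma\Big).$$

*b) Suppose the divergence is KL, the critic is exact, $\delta=0$, and $\|g_k\|_{sp}\le B$. Set*

$$\eta=\frac{(\lambda-\lambda_c)h^2}{66(B+2)^2},\qquad c=\frac{(\lambda-\lambda_c)^2h^2}{132(B+2)^2}.$$

*Then $\sum_kD_k\le\Phi_0/c$. In model (SA), also $\Phi_K\le(1-c)^K\Phi_0$.*

The proof is in Appendix A.4.

**Remark.** With the Bayes classifier, the GAIL reward [14] is $\log(1+w)$. Clip it at any $B\ge\log2$, and take $f'(t)=\min\{\log(1+t),B\}$. Then $\lambda=1$ and $\delta=0$. Since $f''\ge1/2$ on $(0,1)$, we have $D_f\ge\mathbb E_{\mu_k}(1-w)_+^2/4\ge\mathrm{TV}^2/4$. For $\beta<1$, an exact critic and the best $\eta$, part a) gives

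$$\frac1K\sum_{k=0}^{K-1}\mathrm{TV}(\mu^E,\mu_k)^2\le\frac{4B}{1-\beta}\sqrt{\frac{\Phi_0}{2K}}\qquad\text{for every }\gamma\in[0,1].$$

## 5 When the average-reward criterion is necessary

The threshold cannot be lowered for any $\beta\in(0,1)$ and $\gamma<1$.

**Theorem 5.1** (Divergence below the threshold). *Fix $\beta\in(0,1)$, $\gamma\in[0,1)$, $0<\lambda<\lambda_c$, and either observation model. There exist a three-state, two-action MDP with Dobrushin coefficient $\beta$, a scalar feature $\varphi$, and positive policies $\pi_0,\pi^E$ with the following properties.*

*a) The problem is correctly specified: $\pi^E=\mathrm{Soft}_\gamma(\theta^*\bar\varphi;\pi_0)$ for some $\theta^*$.*

*b) Run Algorithm 1, or Algorithm 2 with an exact critic, with any sequence of positive step sizes. Let $g_k$ be the multiple of $\varphi$ with the highest score. Then $J(g_k;\pi_k)\ge\lambda D_k$ for all $k$, but $D_k$ is strictly increasing. If the step sizes have infinite sum, then $D_k\to\infty$.*

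*c) The same divergence occurs for the gradient update $g_k=(\mathbb E_{\mu^E}\varphi-\mathbb E_{\mu_k}\varphi)\varphi$.*

The proof is in Appendix A.5. It also shows that the coefficient of $\delta$ in (9) is optimal for these $\beta$ and $\gamma$.

**Remark.** The feature charges a toll for entering a region and pays a reward inside it. The expert enters more often than the learner, so long-run matching raises the weight of the feature. A discounted planner finds that the toll outweighs the reward, and enters even less often.

We next determine which updates are immune to such failures. Consider model (S) with $n$ states. A *reward rule* is a continuous map $G(\kappa^E,\kappa)\in\mathbb R^n$, defined on pairs of positive distributions, such that

$$\langle G(\kappa^E,\kappa),\kappa^E-\kappa\rangle>0\quad\text{whenever }\kappa\ne\kappa^E. \tag{11}$$

Run Algorithm 2 with an exact critic, $g_k=G(\kappa^E,\kappa_k)$, and step sizes $\eta_k>0$. We call $G$ *$\gamma$-consistent* if the following holds for every finite communicating $n$-state MDP with $\beta<1$ and all positive $\pi_0,\pi^E$: there is $c>0$ such that $\kappa_k\to\kappa^E$ whenever $\sum\eta_k=\infty$ and $\sum\eta_k^2\le c$.

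**Theorem 5.2** (Characterization). *Every reward rule is $1$-consistent. For each $\gamma\in[0,1)$, a reward rule is $\gamma$-consistent if and only if, for all $\kappa^E,\kappa,i,j$,*

$$\frac{\kappa^E_j}{\kappa_j}\ge\frac{\kappa^E_i}{\kappa_i}\quad\Longrightarrow\quad G_j(\kappa^E,\kappa)\ge G_i(\kappa^E,\kappa). \tag{12}$$

The proof is in Appendix A.6.

**Remark.** The rewards $\log w$, $\log(1+w)$ and $\log\frac w{1+w}$ satisfy (12). For $n\ge3$, no reward rule that is linear in $v=\kappa^E-\kappa$ does. Indeed, when $v$ is small and $v_i,v_j>0$, either ordering of the two ratios can occur, depending on $\kappa$. Condition (12) then forces $G_i=G_j$ on an open set of $v$, hence for all $v$. This holds for every pair $i,j$ and contradicts (11). Thus the tabular maximum entropy gradient $\kappa^E-\kappa$ is consistent only at $\gamma=1$. The same is true of mean matching with a strictly positive definite kernel.

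## 6 Discussion

We have identified what the average-reward criterion contributes to IRL from long-run data. It is the only choice of discount factor under which arbitrarily weak discriminators always suffice. Shorter horizons require stronger discriminators, and $\lambda_c$ gives the exact requirement. With exact density ratios, every discount factor works.

Our results have limits. The threshold is a worst-case statement over MDPs with a given $\beta$, and particular environments may tolerate weaker discriminators. We do not settle the boundary case $\lambda=\lambda_c$ for $\beta<1$. The bounds count iterations, with sampling error entering through $\delta$, $\varsigma$ and $M$. As in [27], critic error is measured in span. Finally, the expert and the learner share the same dynamics. It remains open how discounting affects the limit when the expert's distribution is unattainable, as in imitation across different bodies [25], or when the planner's own updates are weighted by undiscounted samples under function approximation [26, 9].

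## Appendix A

### A.1 Proof of Lemma 3.1

The right side of (6) is a $\gamma\beta$-contraction in total variation. Its iterates $\nu_t$, started from $\nu_0=\kappa^E\otimes\pi'$, converge to a unique fixed point $\nu$.

By (6), $\mathbb E_\nu[\gamma\mathsf PV-V]=-(1-\gamma)\mathbb E_{\kappa^E}V$. The same equality holds under $d^E$, because $d^E\mathsf P=\kappa^E$. This proves (7).

For b), put $x_t=\mathrm{KL}(\nu_t\|d^\pi)$ and $C_t=\mathbb E_{\nu_t}\log(d\pi'/d\pi)$. Also put $D_S=\mathrm{KL}(\kappa^E\|\kappa^\pi)$, which is at most $D(\pi)$. Then $x_0<\infty$ and $C_t\to C$. Since $d^\pi\mathsf P=\kappa^\pi$, the chain rule, convexity and (4) give

$$x_{t+1}=\mathrm{KL}\big((1-\gamma)\kappa^E+\gamma\nu_t\mathsf P\,\big\|\,\kappa^\pi\big)+C_{t+1}\le(1-\gamma)D_S+\gamma\beta x_t+C_{t+1}.$$

The densities $d\nu_t/dd^\pi$ converge in $L^1(d^\pi)$. Fatou's lemma along an almost surely convergent subsequence yields

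$$\mathrm{KL}(\nu\|d^\pi)\le\frac{(1-\gamma)D_S+C}{h}. \tag{13}$$

In model (SA), (4) gives $D_S\le\beta D(\pi)$. In model (S), we have $D_S=D(\pi)$, and (4) gives $\mathrm{KL}(\bar\nu\|\kappa^\pi)\le\beta\,\mathrm{KL}(\nu\|d^\pi)$. Finally, $C\ge0$, since it is an average of KL divergences. This proves b) in both models.

For a), use $D_f(\xi\otimes\pi\|\kappa^\pi\otimes\pi)=D_f(\xi\|\kappa^\pi)$ in place of the chain rule. The same argument applies with $C_t=0$. Fatou's lemma applies because $f$ becomes nonnegative after subtracting a supporting line at $1$. ∎

### A.2 Proofs of Lemma 3.2, Theorem 3.3 and Corollary 3.4

**Lemma 3.2.** By (2), we may apply (7) to $A=\log(d\pi'/d\pi)$, with $\alpha g$ in place of $g$. This gives

$$\Phi(\pi)-\Phi(\pi')=\mathbb E_{d^E}A=\alpha\big(\mathbb E_{\mu^E}g-\mathbb E_{\bar\nu}g\big)+C .$$

By the definition of $q$,

$$\mathbb E_{\bar\nu}g-\log\mathbb E_{\mu^\pi}e^g=\mathrm{KL}(\bar\nu\|\mu^\pi)-\mathrm{KL}(\bar\nu\|q).$$

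Therefore

$$\Phi(\pi)-\Phi(\pi')=\alpha\big[J(g;\pi)-\mathrm{KL}(\bar\nu\|\mu^\pi)+\mathrm{KL}(\bar\nu\|q)\big]+C .$$

Apply Lemma 3.1 b) and discard $(1-\alpha/h)C\ge0$ to obtain (8). Using (13) instead gives the refinement for model (SA). ∎

**Theorem 3.3.** By (3), Lemma 3.2 applies to each iteration. With Assumption 2.2, it gives

$$\Phi_k-\Phi_{k+1}\ge\alpha\big[(\lambda-\lambda_c)D_k-\delta\big].$$

Summing proves (9). In model (SA), $D_k=\mathrm{KL}(\kappa^E\|\kappa_k)+\Phi_k\ge\Phi_k$. Substituting this bound and iterating proves (10). ∎

**Corollary 3.4.** Part a) follows from (9) and (1).

For b), write $D_S=\mathrm{KL}(\kappa^E\|\kappa_k)$. The refined form of (8), together with $h\ge1-\gamma$, gives

$$\Phi_k-\Phi_{k+1}\ge h(\Phi_k+D_S-\delta)-(1-\gamma)D_S\ge h(\Phi_k-\delta).$$

Iterating proves the claim.

For c), let $\sigma_k$ and $q_k$ be the distributions $\bar\nu$ and $q$ at iteration $k$. Since $\lambda_c\le1$, summing (8) gives

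$$\sum_{k<K}\mathrm{KL}(\sigma_k\|q_k)\le\Phi_0/h+K\delta .$$

Also, $\mathrm{KL}(\kappa^E\|q_k)=D_k-J(g_k;\pi_k)\le\delta$. The triangle inequality and Pinsker's inequality then give $\mathrm{TV}(\sigma_k,\kappa^E)^2\le\mathrm{KL}(\sigma_k\|q_k)+\delta$. By (6),

$$\sigma_k-\kappa^E\mathsf P_{\pi_{k+1}}=\gamma(\sigma_k-\kappa^E)\mathsf P_{\pi_{k+1}}.$$

Hence $\mathrm{TV}(\kappa^E,\kappa^E\mathsf P_{\pi_{k+1}})\le2\,\mathrm{TV}(\sigma_k,\kappa^E)$. Square and sum. ∎

### A.3 Proofs of Corollary 3.5 and Theorem 3.6

**Corollary 3.5.** Let $J_k^*$ be the supremum of the score over linear functions. For bounded $V$, (5) and (4) give

$$\beta\log\mathbb E_{d_k}e^{\mathsf PV/\beta}=\sup_\xi\{\mathbb E_{\xi\mathsf P}V-\beta\,\mathrm{KL}(\xi\|d_k)\}\le\log\mathbb E_{\kappa_k}e^V .$$

The function $\mathsf PV/\beta$ is linear up to a constant, and constants do not affect the score. Thus $\beta J_k^*\ge\mathbb E_{\kappa^E}V-\log\mathbb E_{\kappa_k}e^V$. Taking the supremum over $V$ gives $\mathrm{KL}(\kappa^E\|\kappa_k)\le\beta J_k^*$. In particular, $D_k<\infty$. The refined form of (8) now yields

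$$\Phi_k-\Phi_{k+1}\ge h(J_k^*-\delta)-(1-\gamma)\beta J_k^*=(1-\beta)J_k^*-h\delta .$$

Let $v$ be the feature gap at iteration $k$. Hoeffding's lemma gives $J_k^*\ge J(v^\top\varphi;\pi_k)\ge\|v\|_2^2/2$. Summing proves the bound.

Finally, (2) shows that $\pi_k=\mathrm{Soft}_1\big(r_k-(1-\gamma)\mathsf PV_k;\pi_0\big)$. This reward is linear up to a constant. ∎

**Theorem 3.6.** All iterates are positive, so their chains are irreducible and each $g_k$ is bounded. By (8), $\Phi_k\le\Phi_0$. Since $d^E$ is positive, the iterates stay in a compact set of positive policies.

Corollary 3.4 c) with $\delta=0$ shows that $\sum_k\mathrm{TV}(\kappa^E,\kappa^E\mathsf P_{\pi_k})^2<\infty$. Hence every limit point $\pi_\infty$ leaves $\kappa^E$ invariant.

By (2), each $\log(\pi_k/\pi_0)$ lies in the finite-dimensional space $\{\mathsf PW-U:W,U\in\mathbb R^{\mathcal S}\}$. So $\log(\pi_\infty/\pi_0)=\mathsf PW-U$ for some $W,U$. For every policy $\pi$ that leaves $\kappa^E$ invariant, this function has the same mean under $\kappa^E\otimes\pi$, namely $\mathbb E_{\kappa^E}[W-U]$. We obtain the Pythagorean identity (cf. [5])

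$$\mathbb E_{\kappa^E}\mathrm{KL}(\pi\|\pi_0)=\mathbb E_{\kappa^E}\mathrm{KL}(\pi\|\pi_\infty)+\mathbb E_{\kappa^E}\mathrm{KL}(\pi_\infty\|\pi_0).$$

Thus every limit point is the unique minimizer, which proves a).

Under the hypothesis of b), $\log(\pi^E/\pi_0)$ lies in the same space. The same identity shows that $\pi^E$ is the minimizer. Let $V^*$ be the expert's function in (2). Set $W_k=r_k+\gamma V_k$ and $W^*=r^*+\gamma^*V^*$. Then

$$\log(\pi_k/\pi^E)=\mathsf P(W_k-W^*)-(V_k-V^*)-(\rho_k-\rho^*)\to0 .$$

Take differences between actions. The linear map $W\mapsto(\mathsf PW(s,a)-\mathsf PW(s,a'))_{s,a,a'}$ is injective modulo constants, so $\|W_k-W^*\|_{sp}\to0$. The display then gives $\|V_k-V^*\|_{sp}\to0$. Therefore $W_k-\gamma^*V_k\to r^*$ in span. ∎

### A.4 Proof of Theorem 4.1

Let $A_k=Q_k-\mathbb E_{a\sim\pi_k}Q_k$, and let $\nu$ solve (6) with $\pi'=\pi_k$. Then $\mathbb E_\nu A_k=0$. Identity (7), the definition of $J_f$ and Lemma 3.1 a) give

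$$\mathbb E_{d^E}A_k=\mathbb E_{\mu^E}g_k-\mathbb E_{\bar\nu}g_k\ge J_f(g_k;\pi_k)-\lambda_cD_f(\mu^E\|\mu_k). \tag{14}$$

Writing $\tilde A_k=\mathcal Q_k-\mathbb E_{a\sim\pi_k}\mathcal Q_k$, the actor step satisfies

$$\Phi_k-\Phi_{k+1}=\eta\,\mathbb E_{d^E}\tilde A_k-\mathbb E_{s\sim\kappa^E}\log\mathbb E_{a\sim\pi_k}e^{\eta\tilde A_k}. \tag{15}$$

**Part a).** By Hoeffding's lemma, the subtracted term in (15) is at most $\eta^2\|\mathcal Q_k\|_{sp}^2/8$. The bias assumption gives $\mathbb E_k\mathbb E_{d^E}\tilde A_k\ge\mathbb E_{d^E}A_k-\varsigma$. Insert (14), take expectations and sum.

**Part b).** We bound the subtracted term in (15) by a multiple of $D_k$. Drop the index $k$ and set

$$L=B+2,\qquad g^\circ=g-\mathbb E_\mu g,\qquad v=\mathrm{Var}_\mu(g),\qquad\Lambda(t)=\log\mathbb E_\mu e^{tg^\circ}.$$

*Step 1: variance of the discriminator.* For $t\ge0$, the tilted law proportional to $e^{tg}\mu$ has density at least $e^{-tB}$. Hence $\Lambda''(t)\ge e^{-tB}v$, and

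$$\Lambda(1)\ge v\int_0^1(1-t)e^{-tB}dt\ge v/L .$$

The last step is equivalent to $B-2+(B+2)e^{-B}\ge0$. This holds because the left side vanishes at $0$ and is nondecreasing.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\Lambda(t)\le t^2v$ when $tB\le1$. The score is nonnegative, so $\Lambda(1)\le\mathbb E_{\mu^E}g^\circ$. Applying (5) to $tg^\circ$ with $t=1/(2L)$ gives

$$v/L\le\mathbb E_{\mu^E}g^\circ\le2LD+v/(2L).$$

Therefore $v\le4L^2D$.

*Step 2: variance of the critic under the learner.* Let $\mathsf K$ be the state-action kernel of $\pi$. It preserves $d^\pi$ and has Dobrushin coefficient at most $\beta$. Apply (4) with $f(t)=(t-1)^2$ to small bounded perturbations of $d^\pi$. This shows that the adjoint of $\mathsf K$, and hence $\mathsf K$, has norm at most $\sqrt\beta$ on the mean-zero subspace of $L^2(d^\pi)$.

Up to a constant, $Q=\sum_{t\ge0}\gamma^t\mathsf K^t(\bar g-\mathbb E_{d^\pi}\bar g)$. Moreover, $\mathrm{Var}_{d^\pi}(\bar g)\le v$ and $h\le1-\gamma^2\beta\le2(1-\gamma\sqrt\beta)$. Thus

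$$\mathrm{Var}_{d^\pi}(Q)\le\frac{v}{(1-\gamma\sqrt\beta)^2}\le\frac{16L^2D}{h^2}.$$

*Step 3: change of measure.* Let $u(s)=\mathrm{Var}_{a\sim\pi(\cdot|s)}Q(s,a)$. Then $0\le u\le U:=L^2/(4h^2)$ and $\mathbb E_{\kappa^\pi}u\le\mathrm{Var}_{d^\pi}(Q)$. Apply (5) to $u/U$, using $e^x\le1+2x$ on $[0,1]$ and $\mathrm{KL}(\kappa^E\|\kappa^\pi)\le D$. We get

$$\mathbb E_{\kappa^E}u\le UD+2\,\mathbb E_{\kappa^\pi}u\le33L^2D/h^2 .$$

The step size satisfies $\eta B/h\le1$, so $\log\mathbb E_{a\sim\pi}e^{\eta A}\le\eta^2u$. By (14) and (15),

$$\Phi_k-\Phi_{k+1}\ge\Big[\eta(\lambda-\lambda_c)-\frac{33\eta^2L^2}{h^2}\Big]D_k=cD_k .$$

Sum over $k$ for the first claim. Use $D_k\ge\Phi_k$ in model (SA) for the second. ∎

### A.5 Proof of Theorem 5.1

**Construction.** The states are $0,1,2$ and the actions are $0,1$. At every step the system resets to state $0$ with probability $1-\beta$. Otherwise, action $a$ at state $0$ leads to state $a$, and both actions at states $1$ and $2$ lead to state $2$.

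All policies considered are uniform at states $1$ and $2$, and both algorithms preserve this. A policy is therefore described by $p=\pi(1|0)$. With $u=p/(1-\beta+\beta p)$, its stationary masses are

$$d^\pi(0,0)=1-u,\qquad d^\pi(0,1)=(1-\beta)u,\qquad\kappa^\pi(1)=\beta(1-\beta)u,\qquad\kappa^\pi(2)=\beta^2u .$$

Split the observation space into three cells.

- In model (SA), use $\{(0,0)\}$, $\{(0,1)\}$ and the remaining pairs. Set $m=u$.
- In model (S), use $\{0\}$, $\{1\}$ and $\{2\}$. Set $m=\beta u$.

In both models the cells have masses $1-m$, $(1-\beta)m$ and $\beta m$. The number $m$ increases with $p$ and tends to $0$ with $p$. Let $\varphi$ take the values $0,-\ell,1$ on the three cells. Then

$$\mathbb E_{\mu^\pi}\varphi=ym,\qquad y:=\beta-(1-\beta)\ell .$$

Put $b=\gamma\beta=1-h$. At $\ell=b/h$ we have $y=\lambda_c$. Choose $\ell>b/h$ close enough to $b/h$ that $y>\lambda$. Let the expert have $p_E=1/2$, with corresponding mass $m_E$.

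**The discriminator.** Suppose $p<p_E$. The conditional law on the last two cells does not depend on $p$. Hence

$$D=m_E\log\frac{m_E}m+(1-m_E)\log\frac{1-m_E}{1-m}\le m_E\log\frac1m .$$

This divergence increases strictly to infinity as $p$ decreases to $0$. For $\theta=\log(1/m)$, we have $\mathbb E_{\mu^\pi}e^{\theta\varphi}\le1+\beta\le2$. Therefore

$$J(\theta\varphi;\pi)\ge ym_E\log(1/m)-\log2\ge yD-\log2. \tag{16}$$

Choose $p_0<p_E$ so small that $D_0\ge\log2/(y-\lambda)$. For every $p\le p_0$, the best multiple of $\varphi$ then has score at least $\lambda D$.

The maximizing coefficient exists because $ym_E\in(-\ell,1)$. It is positive because the score is concave in $\theta$, with derivative $y(m_E-m)>0$ at zero. For $\theta>0$ the score is at most $\theta(1+\ell)$. So the maximizing coefficient is at least $\lambda D_0/(1+\ell)$. The coefficient in the gradient update is also bounded below, by $y(m_E-m_0)>0$.

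**The planner.** Resets add a constant to every action value. We may therefore evaluate the deterministic part of the dynamics with discount $b$. Under the reward $\theta\bar\varphi$, action $1$ at state $0$ has value $-\epsilon\theta$. Here $\epsilon=\ell-b/h$ in model (SA), and $\epsilon=\beta(\ell-b/h)$ in model (S). In both models, $\epsilon>0$. Action $0$ has value $bV(0)$.

For soft planning with reference $p$, equation (2) reads

$$p'=p\,e^{-\epsilon\theta-V(0)},\qquad1-p'=(1-p)\,e^{-hV(0)} .$$

Eliminating $V(0)$ gives

$$\zeta(p')=\zeta(p)-\epsilon\theta,\qquad\zeta(p):=\log p-h^{-1}\log(1-p). \tag{17}$$

The function $\zeta$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Taking $\theta^*=(\zeta(p_0)-\zeta(p_E))/\epsilon$ proves a).

For policy evaluation, $V(0)=-p\epsilon\theta/(h+bp)$. When $\theta>0$,

$$Q(0,1)-Q(0,0)=-\frac{\epsilon\theta h}{h+bp}\le-\epsilon\theta h. \tag{18}$$

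**Divergence.** While $p_k\le p_0$, the coefficient of $g_k$ is bounded below by a positive constant. By (17), Algorithm 1 decreases $\zeta(p_k)$ by at least a fixed positive multiple of its step size. By (18), Algorithm 2 does the same to $\log(p_k/(1-p_k))$. By induction, $p_k$ decreases strictly. It tends to $0$ if the step sizes have infinite sum. This proves b) and c). ∎

**Optimality of the error term.** Take $\ell=b/h$ instead. Then $\epsilon=0$, and the policy never moves. For any $\lambda>\lambda_c$, inequality (16) verifies Assumption 2.2 with $\delta=(\lambda-\lambda_c)D_0+\log2$. Thus $D_k=(\delta-\log2)/(\lambda-\lambda_c)$ for all $k$. Since $D_0$ can be arbitrarily large, the coefficient of $\delta$ in (9) cannot be reduced.

### A.6 Proof of Theorem 5.2

**Sufficiency.** For a positive policy $\pi$, let $g=G(\kappa^E,\kappa^\pi)$, and let $\nu$ solve (6) with $\pi'=\pi$. Define

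$$\Gamma(\pi)=\mathbb E_{\kappa^E}g-\mathbb E_{\bar\nu}g .$$

This function is continuous and depends on the expert only through $\kappa^E$. It vanishes when $\kappa^\pi=\kappa^E$, because then $\nu=d^\pi$. We claim that it is positive otherwise.

For $\gamma=1$, we have $\bar\nu=\kappa^\pi$, and the claim is (11).

For $\gamma<1$, assume (12) and put $w=\kappa^E/\kappa^\pi$. By interpolation, $g=\psi(w)$ for a continuous nondecreasing function $\psi$. Let $f(t)=\int_1^t\psi$. By (11), $g$ is not constant, so $f$ is not affine on $[\min w,\max w]$. Jensen's inequality is therefore strict, and $D_f(\kappa^E\|\kappa^\pi)>0$. Since $g=f'(w)$, inequality (14) gives

$$\Gamma(\pi)\ge(1-\lambda_c)D_f(\kappa^E\|\kappa^\pi)>0 .$$

The set $\{\pi:\Phi(\pi)\le\Phi_0+1\}$ is compact and contains only positive policies. Let $M>0$ bound the span of the critic on this set. There, (15) and Hoeffding's lemma give

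$$\Phi_{k+1}\le\Phi_k-\eta_k\Gamma(\pi_k)+\eta_k^2M^2/8. \tag{19}$$

If $\sum\eta_k^2\le8/M^2$, the iterates remain in this set and $\sum\eta_k\Gamma(\pi_k)<\infty$. Since $\sum\eta_k=\infty$, a subsequence converges to a positive policy $\pi_\infty$ with $\Gamma(\pi_\infty)=0$. Hence $\kappa^{\pi_\infty}=\kappa^E$.

Inequality (19) also holds when $\pi_\infty$ replaces $\pi^E$ in the definition of $\Phi$. This new potential tends to zero along a subsequence, and its increases are summable. It therefore tends to zero. Thus $\pi_k\to\pi_\infty$ and $\kappa_k\to\kappa^E$.

**Necessity.** Fix $\gamma<1$ and suppose (12) fails. By continuity, after moving a little mass of $\kappa^E$ from $i$ to $j$, we may assume

$$\kappa^E_j/\kappa_j>\kappa^E_i/\kappa_i,\qquad g_j<g_i,\qquad\text{where }g=G(\kappa^E,\kappa).$$

Slightly extend, at both ends, the segment joining the positive vectors $(\kappa_s/\kappa_i)_{s\ne i}$ and $(\kappa^E_s/\kappa^E_i)_{s\ne i}$. This gives positive endpoints $x^0,x^1$ and numbers $0<p_0<p_E<1$. The point $x(p)=(1-p)x^0+px^1$ equals the first vector at $p_0$ and the second at $p_E$. Note that $x^1_j>x^0_j$.

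We build an MDP with two actions. Set $b_j=\varepsilon$, and $b_s=\varepsilon^2$ for $s\notin\{i,j\}$.

- From $s\ne i$, either action moves to $i$ with probability $b_s$, and otherwise stays at $s$.
- From $i$, action $a$ moves to each $s\ne i$ with probability $b_sx^a_s$, and otherwise stays at $i$.

For small $\varepsilon$, this MDP is communicating and has Dobrushin coefficient at most $1-\varepsilon^2$. By detailed balance, a policy with $\pi(1|i)=p$ has $\kappa^\pi_s/\kappa^\pi_i=x_s(p)$. Let $\pi_0$ and $\pi^E$ use $p_0$ and $p_E$ at state $i$, and be uniform elsewhere. Their stationary laws are $\kappa$ and $\kappa^E$.

At $\pi_0$, the critic equals $\mathsf PW$ up to a constant, where $W=(I-\gamma\mathsf P_{\pi_0})^{-1}g$. As $\varepsilon\to0$, we have $\mathsf P_{\pi_0}\to I$ and $W\to g/(1-\gamma)$. Hence

$$Q(i,1)-Q(i,0)=\sum_{s\ne i}b_s(x^1_s-x^0_s)(W_s-W_i)=\varepsilon\Big[\frac{(x^1_j-x^0_j)(g_j-g_i)}{1-\gamma}+o(1)\Big].$$

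Fix $\varepsilon$ small enough that this is negative.

The logit $z_k=\log(p_k/(1-p_k))$ follows the recursion $z_{k+1}=z_k+\eta_k\Delta(z_k)$, where $\Delta$ is the difference of the two action values at state $i$. The function $\Delta$ is continuous and bounded, because the stationary laws range over a compact set of positive distributions. Since $\Delta(z_0)<0$, there is $\tau>0$ such that $\Delta<0$ on $[z_0,z_0+\tau]$ and $z_0+\tau$ lies below the expert's logit.

If $\eta_k\sup|\Delta|\le\tau$ for all $k$, induction gives $z_k\le z_0+\tau$ for all $k$. So $\kappa_k$ stays bounded away from $\kappa^E$. For every $c>0$, such step sizes can be chosen with $\sum\eta_k=\infty$ and $\sum\eta_k^2\le c$. Therefore $G$ is not $\gamma$-consistent. ∎
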